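# Convexity of Sets and the Minimax Regret of Online Learning with Hints in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, a learner who receives a rough hint about each loss can achieve logarithmic regret on a strongly convex set. We study this game with full information, for geodesically convex losses of slope at least $\sigma$ and convex hints whose error is $G$-Lipschitz, where $G<\sigma$. For every compact convex set in a Cartan–Hadamard manifold, we determine the minimax regret from the geodesic modulus of convexity of the set, up to a factor $\log T$ and constants independent of $T$. The regret is $o(\sqrt T)$ if and only if the set is strictly convex. For a body with smooth boundary, it is $O(\log T)$ if and only if the body is geodesically strongly convex. The upper bound holds in every Hadamard space and involves neither the dimension nor a curvature bound. It is attained by an algorithm that takes two constrained proximal steps per round.

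## 1 Introduction

The shape of a feasible set can matter as much as the shape of a loss. For linear losses in a Hilbert space, the worst-case regret after $T$ rounds is of order $\sqrt T$. On strongly convex sets it drops to $O(\log T)$ if the cumulative loss vector grows linearly [10, 13], or if the learner receives a hint correlated with each loss [5, 7]. On polyhedra, hints do not improve the order $\sqrt T$ [7]. Less is known between these extremes. For example, the bounds of Dekel, Flajolet, Haghtalab and Jaillet [7] improve on $\sqrt T$ for $q$-uniformly convex sets only when $q<3$.

Online learning has also been developed on manifolds [9, 16, 17, 20]. There, the logarithmic regret bounds that we know of rely on the curvature of the losses, and not on the shape of the set.

**Motivation.** Scieur, Martínez-Rubio, Kerdreux, d'Aspremont and Pokutta [18] introduced several notions of strong convexity for sets in manifolds and applied them to the Frank–Wolfe algorithm. They named online learning, including learning with hints, as a setting where they expected these notions to be useful. The Euclidean arguments do not transfer directly. Linearizing a geodesically convex loss destroys its convexity. Moreover, the surrogate losses of [5] are built from a strongly convex function that defines the set, and in a Hadamard space no Lipschitz function of this kind need exist. We show that the metric notion of [18], geodesic strong convexity, nevertheless governs the game.

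**Contributions.** We attach to a convex set a sequence of *critical scales* $\ell_j$, which measure how long its nearly flat chords can be. All results concern the game of Section 3, with $0<G<\sigma$ fixed.

1. In Section 4, we give an algorithm with regret $O(G\sum_{j\le T}\ell_j/\sqrt j)$ on every bounded closed convex set in a Hadamard space. The constant depends only on $G/\sigma$. We also treat a known number of bad hints and, for more accurate hints, small regions of positively curved manifolds.
2. In Section 5, we prove a lower bound of order $G\ell_T\sqrt T$, minus a constant, for every compact convex set in a Cartan–Hadamard manifold. Its leading constant depends on the curvature and the diameter. For smooth bodies in dimension at least two, we add a logarithmic lower bound. We also show that the condition $G<\sigma$ cannot be relaxed.
3. In Section 6, we deduce the two equivalences stated in the abstract and the optimal rate $T^{(q-2)/(2q-2)}$ on $q$-uniformly convex sets, for every $q>2$.
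4. In Section 7, we construct a strongly convex set in a Hadamard space that is not a sublevel set of any locally Lipschitz, strictly convex function.

Our game contains that of [7]. To our knowledge, the bound $o(\sqrt T)$ for all strictly convex sets and the exponent in item 3 are new for that game, even in $\mathbb R^n$. The same exponent, with logarithmic factors, was obtained for stochastic losses by Tsuchiya and Ito [19].

## 2 Preliminaries and Notations

### 2.1 Hadamard Spaces

We write $\gamma_{x,y}:[0,1]\to\mathcal M$ for the geodesic from $x$ to $y$. A *Hadamard space* is a complete geodesic metric space $(\mathcal M,d)$ in which

$$
A\,d^2(y,x)+A'd^2(v,x)\ \ge\ (A+A')\,d^2(z,x)+\frac{AA'}{A+A'}\,d^2(y,v),\qquad z=\gamma_{y,v}\Big(\frac{A'}{A+A'}\Big), \tag{1}
$$

for all $x,y,v\in\mathcal M$ and all $A,A'\ge0$ with $A+A'>0$.

Throughout, $\mathcal C\subsetneq\mathcal M$ is a closed, geodesically convex set of diameter $D\in(0,\infty)$. A *convex function* is a continuous, geodesically convex function $\mathcal M\to\mathbb R$. Its *slope* is

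$$
|\partial f|(x)=\limsup_{z\to x}\frac{(f(x)-f(z))_+}{d(x,z)},
$$

where $z$ ranges over $\mathcal M$. For a differentiable function on a manifold, the slope is $\|\nabla f(x)\|$. Adding a function that is $L$-Lipschitz near $x$ changes it by at most $L$.

We use three standard facts [4, 6].

- A convex function attains its minimum on $\mathcal C$.
- The distance to a closed convex set is convex and has slope $1$ outside that set.
- If $q$ is the projection of $p$ onto $\mathcal C$, then $d^2(p,z)\ge d^2(p,q)+d^2(q,z)$ for all $z\in\mathcal C$.

### 2.2 Cartan–Hadamard Manifolds

When the Hadamard space is a finite-dimensional Riemannian manifold, $\mathcal C$ is compact and $\operatorname{Log}_p=\operatorname{Exp}_p^{-1}$ is $1$-Lipschitz. We then fix $\kappa>0$ such that the sectional curvature is at least $-\kappa$ within distance $3D$ of $\mathcal C$, and we set

$$
\Lambda=\frac{\sinh(2D\sqrt\kappa)}{2D\sqrt\kappa},\qquad \zeta=2D\sqrt\kappa\,\coth(2D\sqrt\kappa).
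$$

Let $d(p,\mathcal C)\le D$ and $x\in\mathcal C$. By the Rauch and Hessian comparison theorems [14], $\operatorname{Exp}_p$ is $\Lambda$-Lipschitz on the ball of radius $2D$, and the Hessian of $\frac12d^2(\cdot,x)$ at $p$ has norm at most $\zeta$.

### 2.3 Convexity of Sets

**Definition 2.1 (Strong Convexity at a Scale).** The set $\mathcal C$ is *$\alpha$-strongly convex at scale $\ell\ge0$* if, for all $x,y\in\mathcal C$ with $d(x,y)>\ell$ and all $\eta\in[0,1]$,

$$
\bar B\big(\gamma_{x,y}(\eta),\ \alpha\,\eta(1-\eta)\,d^2(x,y)\big)\subseteq\mathcal C. \tag{2}
$$

For $\ell=0$ and $\alpha>0$, this is the *geodesic $\alpha$-strong convexity* of [18, Definition 3.2]. We call $\mathcal C$ *$q$-uniformly convex* if (2) holds for some $\alpha>0$ and all pairs, with $d^q$ in place of $d^2$. We call it *strictly convex* if the midpoint of any two distinct points of $\mathcal C$ is an interior point.

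For example, every ball $\bar B(o,R)$ in a Hadamard space is geodesically $\frac1{2R}$-strongly convex. Indeed, for $z=\gamma_{x,y}(\eta)$, inequality (1) gives

$$
2R\,(R-d(o,z))\ge R^2-d^2(o,z)\ge\eta(1-\eta)d^2(x,y).
$$

## 3 Online Learning with Hints

### 3.1 The Game

Fix $0<G<\sigma$ and put $\theta=1-G/\sigma$. In round $t$, the learner sees a convex function $h_t$, the *hint*, and chooses $x_t\in\mathcal C$. It then sees a convex function $f_t$ and a weight $a_t\in[0,1]$. Its regret is

$$
\operatorname{Reg}_T=\sum_{t=1}^Ta_tf_t(x_t)-\min_{x\in\mathcal C}\sum_{t=1}^Ta_tf_t(x).
$$

**Definition 3.1 (Admissible Round).** Round $t$ is *admissible* if $f_t-h_t$ is $G$-Lipschitz on $\mathcal C$ and $|\partial f_t|\ge\sigma$ on $\mathcal C$.

The *minimax regret* $R_T(\mathcal C)$ is the infimum, over possibly randomized learners, of the worst expected regret on sequences of $T$ admissible rounds.

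**Example: the Euclidean game.** In [7], the loss is $\langle g_t,\cdot\rangle$ with $\|g_t\|\le1$, and the hint is a unit vector $u_t$ with $\langle u_t,g_t\rangle\ge c\|g_t\|$, where $c\in(0,1)$. Take $a_t=\|g_t\|$, $f_t=\langle g_t/\|g_t\|,\cdot\rangle$ and $h_t=c\langle u_t,\cdot\rangle$, with $f_t=\langle u_t,\cdot\rangle$ if $g_t=0$. Every round is then admissible with $\sigma=1$ and $G=\sqrt{1-c^2}$.

**Example: tracking a moving target.** On a Cartan–Hadamard manifold, such as the positive definite matrices, let $f_t=d(\cdot,z_t)$ and $h_t=d(\cdot,z_{t-1})$. Suppose that all targets are at distance at least $r$ from $\mathcal C$ and that $d(z_t,z_{t-1})\le Gr$ with $G<1$. Both $\operatorname{Log}_x$ and the radial projection onto a tangent ball of radius $r$ are $1$-Lipschitz, so $\|\nabla f_t-\nabla h_t\|\le G$ on $\mathcal C$. The rounds are admissible with $\sigma=1$. Here the hint is just the previous loss, and the target may move by a constant amount in every round.

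### 3.2 Main Result

**Definition 3.2 (Critical Scales).** For $j\ge1$, let

$$
\ell_j=\inf\Big\{\ell>0:\ \mathcal C\text{ is }\tfrac{G}{\sigma\ell\sqrt j}\text{-strongly convex at scale }\ell\Big\}.
$$

**Lemma 3.3.** We have $0<\ell_j\le D$, the infimum is attained, and $\ell_j\sqrt j$ is nondecreasing in $j$.

*Proof.* The condition weakens as $\ell$ grows, and it is vacuous for $\ell\ge D$. It fails for small $\ell$, because the ball (2) around the midpoint of a fixed chord then contains a point outside $\mathcal C$. It passes to the infimum because $\mathcal C$ is closed and each closed ball of positive radius is the closure of the open ball. Finally, the choice $\ell=\ell_{j+1}\sqrt{(j+1)/j}$ at index $j$ gives the same constant as $\ell_{j+1}$ at index $j+1$, at a larger scale. Hence $\ell_j\le\ell$. ∎

**Theorem 3.4 (Minimax Regret).**

(a) In every Hadamard space,

$$
R_T(\mathcal C)\ \le\ \frac{6G}{\theta^2}\sum_{j=1}^T\frac{\ell_j}{\sqrt j}\ \le\ \frac{6}{\theta^2}\,G\ell_T\sqrt T\,(1+\log T).
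$$

(b) In every Cartan–Hadamard manifold, with $\kappa$ as in Section 2.2,

$$
R_T(\mathcal C)\ \ge\ \frac{G\ell_T\sqrt T}{128\cosh(2D\sqrt\kappa)}-\frac{GD}{4}.
$$

The second inequality in (a) follows from Lemma 3.3. We prove the first in Section 4, and (b) in Section 5.

## 4 A Curvature-Free Algorithm

### 4.1 A Metric Scaling Inequality

Frank–Wolfe analyses use the strong convexity of a set through a scaling inequality for linear functions [11, 18]. The next lemma is a version for proximal objectives. It needs no tangent space.

**Lemma 4.1 (Growth at a Constrained Minimizer).** Let $\mathcal C$ be $\alpha$-strongly convex at scale $\ell$. Let $\varphi=f+w\,d^2(y,\cdot)$ with $f$ convex and $w\ge0$, and let $v$ minimize $\varphi$ on $\mathcal C$. If $|\partial\varphi|(v)\ge\beta\ge0$, then for all $x\in\mathcal C$,

$$
\varphi(x)\ge\varphi(v)+(w+\alpha\beta)\,d^2(v,x)-\alpha\beta\ell^2 .
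$$

*Proof.* Let $r=d(v,x)$ and $m_\eta=\gamma_{v,x}(\eta)$. By convexity and (1),

$$
\varphi(m_\eta)-\varphi(v)\le\eta\,(\varphi(x)-\varphi(v))-w\,\eta(1-\eta)r^2. \tag{3}
$$

The left side is nonnegative. Dividing by $\eta$ and letting $\eta\to0$ gives $\varphi(x)\ge\varphi(v)+wr^2$. This proves the claim if $\beta=0$ or $r\le\ell$.

Otherwise, fix $0<\beta'<\beta$ and choose $p\in\mathcal M$ with $\varphi(v)-\varphi(p)>\beta'd(v,p)$. For small $\eta$, continuity gives $\varphi(m_\eta)-\varphi(p)>\beta'd(m_\eta,p)$, and also $\rho:=\alpha\eta(1-\eta)r^2\le d(m_\eta,p)$. Let $z$ be the point at distance $\rho$ from $m_\eta$ on the geodesic to $p$. Then $z\in\mathcal C$ by (2), and convexity gives $\varphi(v)\le\varphi(z)\le\varphi(m_\eta)-\beta'\rho$. Thus

$$
\varphi(m_\eta)-\varphi(v)\ge\alpha\beta'\,\eta(1-\eta)r^2. \tag{4}
$$

Combine (3) and (4), divide by $\eta$, and let $\eta\to0$ and then $\beta'\to\beta$. ∎

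### 4.2 The Algorithm

Algorithm 1 has the two-step form of optimistic methods [15], with implicit steps as in the curvature-free method of Roux, Martínez-Rubio and Pokutta [17]. Its hint step is longer than its update step, as in double-stepsize extragradient methods [8]. The new ingredient is step 3, which increases the regularization only when the proximal point presses against the boundary.

> **Algorithm 1.** Input: $y_1\in\mathcal C$ and $W_1\ge0$. Set $k_1=0$. For $t=1,2,\dots$, with $w_t=\theta W_t$:
>
> 1. Play $x_t\in\operatorname{argmin}_{\mathcal C}\{h_t+w_t\,d^2(y_t,\cdot)\}$.
> 2. Observe $f_t$ and $a_t$. Compute $v_t\in\operatorname{argmin}_{\mathcal C}\{f_t+w_t\,d^2(y_t,\cdot)\}$.
> 3. Let $j_t=\lfloor k_t\rfloor+1$. If $|\partial f_t|(v_t)-2w_t\,d(y_t,v_t)\ge\theta\sigma/2$, call $t$ a *boundary round*, and set $\tau_t=\theta G/(2\ell_{j_t}\sqrt{j_t})$ and $k_{t+1}=k_t+a_t$. Otherwise set $\tau_t=0$ and $k_{t+1}=k_t$.
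> 4. Set $W_{t+1}=W_t+a_t\tau_t$ and $y_{t+1}=\gamma_{y_t,v_t}\big(a_t(w_t+\tau_t)/W_{t+1}\big)$. If $W_{t+1}=0$, set $y_{t+1}=y_t$.

The analysis applies to any positive sequence $\ell_j$ that satisfies the condition of Definition 3.2 and for which $\ell_j\sqrt j$ is nondecreasing. On a geodesically $\alpha$-strongly convex set one can take $\ell_j=G/(\sigma\alpha\sqrt j)$. Then $\tau_t=\theta\sigma\alpha/2$ in every boundary round.

**Theorem 4.2 (Regret of Algorithm 1).** Let $\mathcal M$ be a Hadamard space. Suppose that all but at most $B$ rounds are admissible, and that $f_t-h_t$ is $H$-Lipschitz on $\mathcal C$ in the others, where $H>0$. With $W_1=H\sqrt B/(2D\sqrt\theta)$, Algorithm 1 satisfies, for every $T$,

$$
\operatorname{Reg}_T\le\frac{6G}{\theta^2}\sum_{j=1}^T\frac{\ell_j}{\sqrt j}+HD\sqrt{\frac B\theta}.
$$

The case $B=0$ is Theorem 3.4(a).

*Proof.* Fix a round and drop the index $t$, except on $x_t$. Write

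$$
\varphi=f+w\,d^2(y,\cdot),\qquad s=d(y,v),\qquad e=d(x_t,v),\qquad \ell=\ell_j .
$$

In a boundary round, $|\partial\varphi|(v)\ge|\partial f|(v)-2ws\ge\theta\sigma/2$. Apply Lemma 4.1 with $\alpha=G/(\sigma\ell\sqrt j)$, taking $\beta=\theta\sigma/2$ in a boundary round and $\beta=0$ otherwise. In both cases $\alpha\beta=\tau$, so

$$
\varphi(x)\ge\varphi(v)+(w+\tau)d^2(v,x)-\tau\ell^2\qquad\text{for all }x\in\mathcal C. \tag{5}
$$

*Step 1: the cost of trusting the hint.* Suppose that $f-h$ is $L$-Lipschitz on $\mathcal C$. Put $\Delta=f(x_t)-\varphi(v)$ and $\Delta'=\varphi(x_t)-\varphi(v)$, so that $\Delta\le\Delta'$. Lemma 4.1 for $h$, with $\beta=0$, gives

$$
h(v)+ws^2\ge h(x_t)+w\,d^2(y,x_t)+we^2 .
$$

Hence $\Delta'\le Le-we^2$. On the other hand, (5) gives $\Delta'\ge(w+\tau)e^2-\tau\ell^2$. Therefore

$$
\Delta'=2\Delta'-\Delta'\le2Le-(3w+\tau)e^2+\tau\ell^2 .
$$

Maximizing the two upper bounds over $e$, we obtain

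$$
\Delta\le\frac{L^2}{4w}\quad\text{if }w>0,\qquad\qquad\Delta\le\frac{L^2}{w+\tau}+\tau\ell^2\quad\text{if }\tau>0. \tag{6}
$$

*Step 2: the potential.* For $x\in\mathcal C$, (5) can be rewritten as

$$
f(x_t)-f(x)\le\Delta+\tau\ell^2+w\,d^2(y,x)-(w+\tau)d^2(v,x).
$$

Multiply by $a$ and apply (1) with $A=W-aw$ and $A'=a(w+\tau)$. Then $A+A'=W_{t+1}$, and the point $z$ in (1) is $y_{t+1}$. The ratio $AA'/(A+A')$ is nondecreasing in $A'$, and $A'\ge aw$, so it is at least $(1-a\theta)aw\ge(1-\theta)aw$. We get

$$
a\,(f(x_t)-f(x))\le W_t\,d^2(y_t,x)-W_{t+1}d^2(y_{t+1},x)+aE_t,\qquad E_t:=\Delta+\tau\ell^2-(1-\theta)ws^2. \tag{7}
$$

If $W_{t+1}=0$, then $A=A'=0$, and (7) holds without using (1).

*Step 3: admissible rounds that are not boundary rounds.* Here $\tau=0$ and $2ws>(1-\theta/2)\sigma$. In particular $w>0$. Since $(1-\theta/2)^2\ge1-\theta$,

$$
(1-\theta)ws^2\ge\frac{(1-\theta)(1-\theta/2)^2\sigma^2}{4w}\ge\frac{G^2}{4w}\ge\Delta .
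$$

Thus $E_t\le0$.

*Step 4: admissible boundary rounds.* By Lemma 3.3, the nonzero values of $\tau_t$ are nonincreasing in time. Hence $W\ge k\tau$ and $w+\tau\ge\theta\tau(k+1)\ge\theta\tau j$. By (6),

$$
E_t\le\frac{G^2}{\theta\tau j}+2\tau\ell^2=\Big(\frac2{\theta^2}+\theta\Big)\frac{G\ell_j}{\sqrt j}\le\frac{3G\ell_j}{\theta^2\sqrt j}. \tag{8}
$$

*Step 5: summation.* If some round is not admissible, then $B\ge1$ and $W_1>0$. In such a round, (6) gives $E_t\le H^2/(4\theta W_1)+\tau\ell^2$. The term $\tau\ell^2$ vanishes outside boundary rounds, and it is at most the right side of (8).

For each $j\le T$, the boundary rounds with $j_t=j$ have total weight less than $2$, because they start from $k_t\ge j-1$ and end with $k_{t+1}<j+1$. Summing (7) therefore gives

$$
\operatorname{Reg}_T\le W_1D^2+\frac{BH^2}{4\theta W_1}+\frac{6G}{\theta^2}\sum_{j=1}^T\frac{\ell_j}{\sqrt j},
$$

where the first two terms are absent if $B=0$. Substituting the value of $W_1$ finishes the proof. ∎

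### 4.3 Positive Curvature

**Proposition 4.3.** Let $U$ be an open, uniquely geodesically convex subset of a complete Riemannian manifold. Suppose that $\frac12d^2(\cdot,x)$ is smooth and $\delta$-strongly convex on $U$ for every $x\in U$, where $\frac12<\delta\le1$. Let $\mathcal C\subset U$ be compact and convex, and let the hints and losses be convex on $U$. If $G<\sigma\sqrt{2\delta-1}$, replace $\theta$ by any number in $(0,1)$ such that

$$
\big(\delta(2-\theta)-1\big)(1-\theta/2)^2\ge(G/\sigma)^2 . \tag{9}
$$

Then Theorem 3.4(a) holds with this $\theta$.

For example, $U$ can be an open ball of radius $1/2$ in the unit sphere, with $\delta=\cot1$.

*Proof.* We follow the proof of Theorem 4.2 with $B=0$. The argument for (4) is unchanged. Together with the minimality of $v$, it bounds the derivative of $\varphi(m_\eta)$ at $\eta=0$ from below. By convexity of $f$, this gives

$$
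f(x)-f(v)-2w\langle\operatorname{Log}_vy,\operatorname{Log}_vx\rangle\ge\tau d^2(v,x)-\tau\ell^2 .
$$

Strong convexity of $d^2(\cdot,x)$ gives $2\langle\operatorname{Log}_vy,\operatorname{Log}_vx\rangle\ge d^2(v,x)+\delta s^2-d^2(y,x)$. So (5) holds with $(1-\delta)ws^2$ subtracted from its right side.

The same argument for $h$ gives $h(v)+ws^2\ge h(x_t)+we^2$, which yields the first bound in (6). Lemma 4.1 holds with $\delta w$ in place of $w$ in its conclusion. Since $3\delta\ge1$, this yields the second bound in (6).

Finally, (1) holds with its last term multiplied by $\delta$. Thus (7) holds with $1-\theta$ replaced by $\delta(1-\theta)-(1-\delta)=\delta(2-\theta)-1>0$. Condition (9) gives Step 3, and Steps 4 and 5 are unchanged. ∎

## 5 Lower Bounds

In this section $\mathcal M$ is a Cartan–Hadamard manifold, and all weights equal $1$. We construct random admissible sequences that do not depend on the learner's actions. We use that a sum $S_N$ of $N$ independent fair signs satisfies $\mathbb E|S_N|\ge\sqrt{N/3}\ge\sqrt N/2$.

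### 5.1 Arbitrary Convex Sets

In the Euclidean case, an adversary would use a supporting hyperplane close to a flat chord. A general manifold has no totally geodesic hyperplanes, but a single geodesic is enough.

*Proof of Theorem 3.4(b).* Repeating the loss $\sigma d(\cdot,p)$ for some $p\notin\mathcal C$, with an exact hint, shows that $R_T(\mathcal C)\ge0$.

Fix $0<\ell<\ell_T$. It suffices to prove the bound with $\ell$ in place of $\ell_T$. Put $\alpha=G/(\sigma\ell\sqrt T)$ and $K=\Lambda\zeta=\cosh(2D\sqrt\kappa)$. By Definition 3.2, there are $x,y\in\mathcal C$ with $r=d(x,y)>\ell$, a parameter $\eta\in(0,\frac12]$, and a point $p\notin\mathcal C$ such that

$$
d(p,m)\le\rho:=\alpha\eta(1-\eta)r^2,\qquad m=\gamma_{x,y}(\eta).
$$

Let $b=\ell\sqrt T/(16Kr)$. The bound to be proved reads $R_T(\mathcal C)\ge Grb/8-GD/4$. It is trivial if $b<1$, so assume $b\ge1$. Then $\alpha r=G/(16\sigma Kb)\le1$, and hence $\rho\le D$.

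*Step 1: a convex set outside $\mathcal C$ and close to the chord.* Let $X=\operatorname{Log}_px$ and $Y=\operatorname{Log}_py$. The gradient of $\frac12(1-\eta)d^2(\cdot,x)+\frac12\eta\,d^2(\cdot,y)$ vanishes at $m$, and its Hessian has norm at most $\zeta$ between $m$ and $p$. Therefore

$$
\|(1-\eta)X+\eta Y\|\le\zeta\rho. \tag{10}
$$

Let $q$ be the projection of $p$ onto $\mathcal C$, and let $u=\operatorname{Log}_pq/d(p,q)$. For every $z\in\mathcal C$,

$$
2\langle\operatorname{Log}_pq,\operatorname{Log}_pz\rangle\ge d^2(p,q)+d^2(p,z)-d^2(q,z)\ge2d^2(p,q)>0. \tag{11}
$$

Let $E\subset u^\perp$ be the span of $Y-\langle u,Y\rangle u$, and let $S=\operatorname{Exp}_p(E)$. Then $S$ is a complete geodesic or a point, and it is disjoint from $\mathcal C$ by (11).

By (10) and (11), $\operatorname{dist}(Y,E)=\langle u,Y\rangle\le\zeta\rho/\eta\le\zeta\alpha r^2$. Using (10) again, $(1-\eta)\operatorname{dist}(X,E)\le2\zeta\rho$, so also $\operatorname{dist}(X,E)\le\zeta\alpha r^2$. The vectors $X$, $Y$ and their projections onto $E$ have norm at most $2D$. Hence

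$$
d(x,S)\le K\alpha r^2,\qquad d(y,S)\le K\alpha r^2 .
$$

*Step 2: the losses.* Let $N=\lfloor b^2\rfloor$, so that $1\le N\le T$. The hint is always $h=(\sigma+G)\,d(\cdot,S)$. For $t\le N$, let $f_t=h+G\,d(\cdot,z_t)$, where the $z_t$ are independent and uniform on $\{x,y\}$. For $t>N$, let $f_t$ be the average of the first $N$ losses. The hint has slope $\sigma+G$ on $\mathcal C$, so all rounds are admissible. The rounds after $N$ do not change the best fixed point and cannot decrease the regret.

By the triangle inequality, the learner's expected loss is at least $Gr/2$ in each of the first $N$ rounds. Over these rounds, the better of $x$ and $y$ has expected loss at most

$$
2\sigma NK\alpha r^2+\frac{Gr}{2}\big(N-\mathbb E|S_N|\big).
$$

The first term equals $GrN/(8b)\le Grb/8$. Since $\sqrt N\ge b-1$, the expected regret is at least

$$
\frac{Gr(b-1)}4-\frac{Grb}8\ \ge\ \frac{Grb}{8}-\frac{GD}{4}. \qquad∎
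$$

### 5.2 Sets with Smooth Boundary

A *smooth body* is a compact convex set with nonempty interior and $C^\infty$ boundary. The next proof reads the regret from the concavity of an optimal value function, an idea that we take from [1, 10].

**Theorem 5.1 (Logarithmic Lower Bound).** Let $\dim\mathcal M\ge2$, and let $\mathcal C$ be a smooth body whose smallest principal curvature is $\lambda\ge0$. Then

$$
\liminf_{T\to\infty}\frac{R_T(\mathcal C)}{\log T}\ \ge\ \frac{G^2}{2(\sigma+G)\lambda},
$$

where the right side is $+\infty$ if $\lambda=0$.

*Proof.* If a chord of length $r>0$ has its midpoint on $\partial\mathcal C$, then $\ell_T\ge r$ for all $T$, and Theorem 3.4(b) gives the claim. So assume that $\mathcal C$ is strictly convex.

*Step 1: a family of losses.* Choose $p\in\partial\mathcal C$ and a unit principal direction $e$ at $p$ with curvature $\lambda$. Let $\nu$ be the outer normal at $p$. For $0<\varepsilon\le D$, let $S$ be the complete geodesic through $\operatorname{Exp}_p(\varepsilon\nu)$ whose direction is the parallel transport of $e$.

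The function $d(\cdot,S)$ is convex, is smooth off $S$, and has gradient $-\nu$ at $p$. Its minimum on $\mathcal C$ is therefore $\varepsilon$, so $S\cap\mathcal C=\emptyset$. The second variation formula, applied to the parallel field $e$ along the segment from $p$ to $S$, gives $\operatorname{Hess}_pd(\cdot,S)(e,e)\le\kappa\varepsilon$.

Let $h=(\sigma+G)\,d(\cdot,S)$ and $q_\pm=\operatorname{Exp}_p(\pm e)$. For $u\in[-1,1]$, define

$$
F_u=h+\tfrac G2\big[(1+u)\,d(\cdot,q_+)+(1-u)\,d(\cdot,q_-)\big]=F_0+ug,\qquad V(u)=\min_{\mathcal C}F_u .
$$

Each $F_u$ is admissible with hint $h$, and $V$ is concave. Since $F_u$ has positive slope and $\mathcal C$ is strictly convex, its minimizer $x_u$ lies on $\partial\mathcal C$ and is unique. By compactness, $x_u$ is continuous in $u$. Also $x_0=p$, because $\nabla F_0(p)=-(\sigma+G)\nu$.

*Step 2: strong concavity of $V$ near $0$.* Take a chart of $\partial\mathcal C$ in which $\partial_1=e$ at $p$. Near $p$, the functions $d(\cdot,q_\pm)$ are affine along the geodesic with direction $e$. Hence

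$$
\partial_1^2F_0(p)\le(\sigma+G)(\lambda+\kappa\varepsilon),\qquad\partial_1g(p)=-G .
$$

Fix $0<\mu<G^2/[(\sigma+G)(\lambda+\kappa\varepsilon)]$. Since $\partial_1F_u(x_u)=0$, we have $\partial_1F_{u'}(x_u)=(u'-u)\,\partial_1g(x_u)$. Take a gradient step for $F_{u'}$ from $x_u$ in the first coordinate. By Taylor's theorem and continuity, for every sufficiently small $r>0$,

$$
V(u')\le V(u)+(u'-u)g(x_u)-\frac\mu2(u'-u)^2\qquad\text{whenever }|u|,|u'|\le2r. \tag{12}
$$

*Step 3: an urn.* Fix an integer $k\ge2/r^2$. The losses are $f_t=F_{\xi_t}$, and we write $u_t=\frac1t\sum_{i\le t}\xi_i$. Set $\xi_t=0$ for $t\le k$. For $t\ge k$, draw $\xi_{t+1}\in\{-1,1\}$ with conditional mean $u_t$.

Then $(u_t)_{t\ge k}$ is a martingale. Its increments are at most $r$ in absolute value and have conditional variance $(1-u_t^2)/(t+1)^2$. Thus $\mathbb Eu_t^2\le1/k$ and $\mathbb P(|u_t|>r)\le1/(kr^2)$.

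The learner loses at least $kV(u_k)$ in the first $k$ rounds, and at least $V(u_t)$ in conditional expectation in round $t+1$. The best fixed point loses $TV(u_T)$. After telescoping, we use concavity when $|u_t|>r$ and (12) otherwise:

$$
\mathbb E\operatorname{Reg}_T\ge\sum_{t=k}^{T-1}(t+1)\,\mathbb E\big[V(u_t)-V(u_{t+1})\big]\ge\frac\mu2(1-r^2)\Big(1-\frac1{kr^2}\Big)\sum_{t=k}^{T-1}\frac1{t+1}.
$$

Divide by $\log T$, and let $T\to\infty$, then $k\to\infty$, then $r\to0$. The limit inferior is at least $\mu/2$. Finally, let $\mu$ tend to its upper bound and let $\varepsilon\to0$. ∎

### 5.3 The Accuracy Threshold

**Proposition 5.2.** If the game is played with $G=\sigma$, then $R_T(\mathcal C)\ge\sigma D\sqrt T/4$ for every $\mathcal C$.

*Proof.* Choose $x,y\in\mathcal C$ at distance $D$, and extend their geodesic on both sides to points $q_\pm$. These lie outside $\mathcal C$. Use the hint $0$ and the losses $\sigma d(\cdot,q_\pm)$, with independent fair signs. In each round, every point has expected loss at least $\sigma d(q_-,q_+)/2$, with equality at $x$ and $y$. The cumulative losses at $x$ and $y$ differ by $\sigma D|S_T|$. So the expected regret is at least $\sigma D\,\mathbb E|S_T|/2$. ∎

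## 6 Relations between Convexity and Regret

**Theorem 6.1 (Strongly Convex Sets).** If $\mathcal C$ is geodesically $\alpha$-strongly convex in a Hadamard space, then

$$
R_T(\mathcal C)\le\frac{6G^2}{\theta^2\sigma\alpha}\,(1+\log T).
$$

Conversely, a smooth body in a Cartan–Hadamard manifold with $R_T(\mathcal C)=O(\log T)$ is geodesically strongly convex.

*Proof.* The bound follows from Theorem 3.4(a), since $\ell_j\le G/(\sigma\alpha\sqrt j)$.

For the converse, a body in dimension one is a ball, so assume $\dim\mathcal M\ge2$. Theorem 5.1 gives $\lambda>0$. Let $\rho=d(\cdot,\partial\mathcal C)$ on $\mathcal C$. The Hessian of $\rho-\rho^2/2$ is $(1-\rho)\operatorname{Hess}\rho-d\rho\otimes d\rho$, which is negative definite on $\partial\mathcal C$. Its eigenvalues are therefore at most $-c<0$ on a collar $\{\rho\le\varepsilon\}$ with $\varepsilon\le1$.

Put $\bar\rho=\min(\rho,\varepsilon)$ and $\alpha=\min(c/2,\,2\varepsilon/D^2)$. For a unit-speed geodesic $\gamma:[0,r]\to\mathcal C$, consider

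$$
Q(s)=(\bar\rho-\bar\rho^2/2)(\gamma(s))-\alpha s(r-s).
$$

This function is nonnegative at $0$, at $r$, and wherever $\rho(\gamma(s))\ge\varepsilon$. It is concave on each remaining interval. Hence $Q\ge0$. So $\rho(\gamma(s))\ge\alpha s(r-s)$, which is (2). ∎

For a Euclidean ball of radius $R$ in dimension at least two and $G\le\sigma/2$, Theorems 5.1 and 6.1 both give $G^2R\log T/\sigma$ as $T\to\infty$, up to absolute constants. The upper bound is the same for a ball of any radius in any Hadamard space.

**Theorem 6.2 (Uniformly Convex Sets).** If $\mathcal C$ is $q$-uniformly convex in a Hadamard space, with $q>2$, then $R_T(\mathcal C)=O(T^{(q-2)/(2q-2)})$. This order is exact if $\mathcal M$ is a Cartan–Hadamard manifold and, for every small $r$, some chord of length $r$ has its midpoint within $O(r^q)$ of $\partial\mathcal C$.

*Proof.* The set is $\alpha\ell^{q-2}$-strongly convex at every scale $\ell>0$. Hence $\ell_j\le(G/(\sigma\alpha\sqrt j))^{1/(q-1)}$, and Theorem 3.4(a) gives the upper bound.

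For the lower bound, apply (2) at scale $\ell_T$ to the midpoint of such a chord of length $2\ell_T$. This gives $G\ell_T/(\sigma\sqrt T)=O(\ell_T^q)$, so $\ell_T=\Omega(T^{-1/(2q-2)})$. Now use Theorem 3.4(b). ∎

Both hypotheses hold for the unit ball of $\|\cdot\|_q$ in Euclidean $\mathbb R^n$, $n\ge2$. This ball is $q$-uniformly convex [11], and one can use the chords with endpoints $\big((1-(r/2)^q)^{1/q},\pm r/2,0,\dots,0\big)$.

**Theorem 6.3 (Strictly Convex Sets).** In a Cartan–Hadamard manifold, $R_T(\mathcal C)=o(\sqrt T)$ if $\mathcal C$ is strictly convex, and $R_T(\mathcal C)=\Theta(\sqrt T)$ otherwise.

*Proof.* If a chord of length $r>0$ has its midpoint on $\partial\mathcal C$, then $r\le\ell_j\le D$ for all $j$, and Theorem 3.4 gives $\Theta(\sqrt T)$.

Suppose that $\mathcal C$ is strictly convex, and fix $0<\ell<D$. By compactness, there is $\varepsilon\in(0,D]$ such that $\bar B(m,\varepsilon)\subset\mathcal C$ for the midpoint $m$ of every chord $\gamma_{x,y}$ of length at least $\ell$.

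Let $0<\eta\le\frac12$ and $d(z,\gamma_{x,y}(\eta))\le2\eta\varepsilon/\Lambda$. Since $\operatorname{Log}_x$ is $1$-Lipschitz, the vector $\operatorname{Log}_x(z)/(2\eta)$ is within $\varepsilon/\Lambda$ of $\operatorname{Log}_xm$. Its exponential $z'$ therefore lies in $\bar B(m,\varepsilon)$. The point $z$ lies on $\gamma_{x,z'}$, so $z\in\mathcal C$. The case $\eta\ge\frac12$ is symmetric.

Thus $\mathcal C$ is $2\varepsilon/(\Lambda D^2)$-strongly convex at scale $\ell$, and $\ell_j\le\ell$ for all large $j$. Hence $\ell_j\to0$, and $\sum_{j\le T}\ell_j/\sqrt j=o(\sqrt T)$. ∎

**Remark.** No bound in terms of the $\ell_j$ alone can close the logarithmic gap in Theorem 3.4. The interval $[-1,1]\subset\mathbb R$ and the unit disk have the same critical scales, since their best constant is $\frac12$ at every scale below $2$. On the disk, $R_T=\Theta(\log T)$. On the interval, an admissible loss is monotone and its hint is monotone in the same direction, so $R_T=0$.

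## 7 Strongly Convex Sets Need Not Be Sublevel Sets

Under suitable assumptions, sublevel sets of smooth, strongly convex functions are strongly convex [18, Theorem 5.2]. In normed spaces, the squared gauge provides a converse [13]. On general uniquely geodesic domains, strictly convex functions can fail to exist at all, as the examples of Amar [3] and Lam [12] show. A Hadamard space has many strongly convex functions, but a Lipschitz converse still fails. This is why Section 4 works directly with the inclusion (2).

**Proposition 7.1.** There are a Hadamard space $\mathcal M$ and a compact, geodesically $\frac14$-strongly convex set $\mathcal C\subset\mathcal M$ such that no locally Lipschitz, strictly convex function $\psi:\mathcal M\to\mathbb R$ satisfies $\mathcal C=\{\psi\le0\}$.

*Proof.* Start with the segment $[0,1]$. At each point $p_k=2^{-k}$, $k\ge1$, attach a leg of length $2^{1-k}$. The resulting tree $\mathcal C$ is compact and has diameter at most $2$. Its leaves are $0$, $1$ and the tips of the legs. Attach a ray at each leaf to obtain $\mathcal M$. This is a complete metric tree, and hence a Hadamard space [2, 6].

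Let $\rho(z)$ be the distance from $z\in\mathcal C$ to the leaves, so that $\bar B(z,\rho(z))\subset\mathcal C$. All components of $\mathcal C\setminus\{z\}$ except at most one lie within distance $2\rho(z)$ of $z$:

- If $z=s\in(0,\frac12]$, then $\rho(z)=s$. The left component, and the leg at $z$ if there is one, reach at most distance $2s$.
- If $z=s\in(\frac12,1)$, then $\rho(z)=1-s$, which is the length of the right component.
- If $z$ is inside leg $k$, at distance $r$ from its tip, then $\rho(z)\ge\min(r,2^{-k})\ge r/2$.

Consequently, for $z=\gamma_{x,y}(\eta)$ we have $\eta(1-\eta)d^2(x,y)=d(z,x)\,d(z,y)\le4\rho(z)$. This proves strong convexity.

Suppose that $\psi$ exists, and let $u=-\psi$. By continuity, $u$ vanishes at the leaves. By strict concavity, $u(p_1)>0$. For $k\ge2$, concavity along the geodesic from the tip of leg $k$ to $p_{k-1}$ gives $u(p_k)\ge\frac23u(p_{k-1})$. Hence $u(p_k)\ge(2/3)^{k-1}u(p_1)$. But $u$ is Lipschitz near $0$, so $u(p_k)=O(2^{-k})$, a contradiction. ∎

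## 8 Conclusion

Geodesic strong convexity, measured scale by scale, determines the value of the game with hints on Cartan–Hadamard manifolds, up to constants and a logarithmic factor. In particular, strongly convex sets give logarithmic regret in every Hadamard space, with no penalty for dimension or curvature.

Several questions remain open. Algorithm 1 uses the whole loss function and needs $G$, $\sigma$ and valid scales as input. We do not know what is optimal when only gradients are observed. We have not optimized the factor $\theta^{-2}$ as $G$ approaches $\sigma$. Our lower bounds are proved only on Cartan–Hadamard manifolds, and they use nonlinear losses.

## References

[1] J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.

[2] S. Alexander, V. Kapovitch, A. Petrunin. *Alexandrov Geometry: Foundations*. arXiv:1903.08539.

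[3] S. Amar. A simple manifold with no convex foliation in three dimensions and above. arXiv:2611.39351, 2026.

[4] M. Bačák. *Convex Analysis and Optimization in Hadamard Spaces*. De Gruyter, 2014.

[5] A. Bhaskara, A. Cutkosky, R. Kumar, M. Purohit. Online learning with imperfect hints. ICML, 2020.

[6] M. Bridson, A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[7] O. Dekel, A. Flajolet, N. Haghtalab, P. Jaillet. Online learning with a hint. NeurIPS, 2017.

[8] Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Explore aggressively, update conservatively: stochastic extragradient methods with variable stepsize scaling. NeurIPS, 2020.

[9] Z. Hu, G. Wang, J. Abernethy. Riemannian projection-free online learning. arXiv:2305.19349, 2023.

[10] R. Huang, T. Lattimore, A. György, C. Szepesvári. Following the leader and fast rates in online linear prediction: curved constraint sets and other regularities. *JMLR*, 2017.

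[11] T. Kerdreux, A. d'Aspremont, S. Pokutta. Projection-free optimization on uniformly convex sets. AISTATS, 2021.

[12] K. Lam. Simple manifolds need not admit strictly convex foliations. arXiv:2611.39358, 2026.

[13] M. Molinaro. Strong convexity of feasible sets in off-line and online optimization. *Mathematics of Operations Research*, 2023.

[14] P. Petersen. *Riemannian Geometry*. Springer, 2006.

[15] A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.

[16] *Riemannian Online Learning*. arXiv:2612.14508, 2026.

[17] C. Roux, D. Martínez-Rubio, S. Pokutta. Implicit Riemannian optimism with applications to min-max problems. ICML, 2025.

[18] D. Scieur, D. Martínez-Rubio, T. Kerdreux, A. d'Aspremont, S. Pokutta. Strong convexity of sets in Riemannian manifolds. arXiv:2312.03583, 2023.

[19] T. Tsuchiya, S. Ito. Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. NeurIPS, 2024.

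[20] X. Wang, Z. Tu, Y. Hong, Y. Wu, G. Shi. Online optimization over Riemannian manifolds. *JMLR*, 2023.
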